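# Learning to Bargain: Conservatism and Nash's Threats in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two patient players repeat a finite game in which neither can guarantee his highest payoff. Realized actions are public, and many mistakes occur within the players' horizon. Call a strategy profile stable if no rival profile, given credences $q_1,q_2>0$ with $q_1+q_2\le1$, attracts both players by more than a small tolerance. The limiting stable payoffs are exactly Nash's (1953) variable-threat bargaining solutions with weights between $q_1$ and $1-q_2$. Suppose that, during a single repeated game, the players occasionally try randomly proposed rivals, very seldom give them much credence, and retain one only if both have acted on it. Then almost all of the time is spent at forgiving approximate equilibria that pay a single such solution. It is the symmetric solution if the players are equally conservative. *Journal of Economic Literature* Classification: C72; C73; C78.

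*Key Words:* Repeated games; Equilibrium selection; Nash bargaining; Variable threats; Stochastic stability.

> "They say best men are moulded out of faults."
> William Shakespeare, *Measure for Measure*

## 1 Introduction

Take a Prisoner's Dilemma and give the row player an act of sabotage, $S$, worth $c<1$ to himself:

| | $C$ | $D$ |
|---|---|---|
| $C$ | $2,\,2$ | $0,\,3$ |
| $D$ | $3,\,0$ | $1,\,1$ |
| $S$ | $c,\,-3$ | $c,\,-3$ |

If this game is repeated, will the players reach the Pareto frontier? If so, where on it will they settle? One expects the row player to do better when sabotage is cheap. But $c$ affects neither the frontier nor the minmax payoffs, and the Folk Theorem (Fudenberg and Maskin 1986) leaves both questions open.

Nash (1953) answered them for players who can commit to threats and enforce agreements. Each player names a threat, and the surplus over the resulting threat point is divided so as to maximize the product of their gains. A repeated game offers neither kind of commitment. This paper shows that Nash's answer can nevertheless emerge from learning.

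The starting point is Norman (2006), who studies *conservative* learners: players who seldom move their beliefs far. A small belief that the opponent is about to try something new may justify trying it too, and Norman argues that this favors equilibria which forgive mistakes. We ask how much belief in an alternative each way of playing can withstand. The answer turns out to be a bargaining weight.

Let player $i$ put probability $q_i$ on his opponent's switching to a rival strategy profile. The status quo is *stable* if no rival makes switching worthwhile for both, beyond a small tolerance. Write $N(\beta)$ for Nash's variable-threat solution with weight $\beta$ on player 1. We consider two patient players, in any finite game in which neither can guarantee his highest payoff, and we suppose that they expect many mistakes within their horizon. For positive credences with $q_1+q_2\le1$, Theorem 1 identifies the limiting stable payoffs as
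$$\{N(\beta):\ q_1\le\beta\le 1-q_2\}.$$
Resistance to small doubts thus forces efficiency. Resistance to larger doubts narrows the range of divisions, and at even odds only Nash's own solution survives.

Theorem 2 turns this into long-run selection within a single repeated game. Rivals are proposed at random, players rarely give them much credence, and a rival is retained only if both players have acted on it. Almost all of the time is then spent at forgiving approximate equilibria with payoffs near one point $N(\beta)$. The weight is set by the players' relative conservatism. Neither the proposals nor the credences need depend on payoffs, and each player consults only his own payoff function.

Mistakes drive the argument. Norman observes that continuing mistakes blur the signal by which two experimenters might recognize each other. They also conceal that signal from anyone who is not looking for it, so that it cannot be punished. Theorem 3 shows that this is essential. If only boundedly many mistakes are expected within the horizon, inefficient profiles are stable whenever the feasible set is two-dimensional and the set displayed above has more than one point.

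## 2 Evolution and Bargaining in Infinitely Repeated Games

Evolutionary arguments for efficiency descend from Robson's (1990) "secret handshake," by which mutants identify one another and then cooperate. In a repeated game the handshake is made with actions, and incumbents can punish it. Fudenberg and Maskin (1990) avoid this by placing the handshake after the worst possible history, assuming finitely complex strategies and infinitesimal mistakes. Binmore and Samuelson (1992) make unused punishments costly. Later work asks for resistance to invasions of a fixed size: see Maskin's (2009) account of his work with Fudenberg, and Bendor and Swistak (1997). Dal Bó and Pujals (2012) show, in the Prisoner's Dilemma with small mistakes, that a uniformly large basin of attraction implies forgiveness. They obtain efficiency for symmetric strategies and partial results for asymmetric ones. Norman (2018) attacks inefficient stage-Nash play through strategic stability. These papers are concerned with cooperation, and do not derive a bargaining solution for asymmetric games.

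Learning within one repeated game leads to approximate equilibrium under Foster and Young's (2003) hypothesis testing, on which Norman (2006) builds. Jindani (2022) adds experimentation at payoff-dependent rates, and selects the Kalai–Smorodinsky or the maxmin solution according to the specification. Wang and Wu (2026) obtain max-min selection in Markov games from exploration rates that depend on values. No rate in our process need depend on payoffs, and the solution selected is a different one, since it responds to the cost of carrying out threats.

Young (1993) derives the weighted Nash solution from adaptive play of a one-shot demand game with a fixed disagreement point. The closest antecedent of our conclusion is Abreu and Pearce (2007). They obtain Nash's variable-threat solution in repeated games where players can offer enforceable contracts and imitate behavioral types. We know of no earlier derivation of that solution from stability or learning in an ordinary repeated game.

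Several of our tools are borrowed. That few dates in a noisy history can be influential is a version of the bounds of Fudenberg, Levine, and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000). Hiding a keyed signal in noise is the idea of covert communication (Bash, Goeckel, and Towsley 2013). Our stable profiles combine Radner's (1985) review phases with a refusal to be outscored, which appears in symmetric settings in Levine and Pesendorfer (2007) and Murase and Baek (2020). The long-run argument is a radius–coradius comparison (Ellison 2000).

## 3 Mistakes and Nash's Threats

Players $i=1,2$ have finite action sets $X_i$, each with at least two elements, and payoffs $u_i:X\to[0,1]$, where $X=X_1\times X_2$. (The examples may be rescaled to this range.) The game is infinitely repeated with common discount factor $\rho<1$.

In each period, each action that a player did not intend is realized with probability $\varepsilon$. Mistakes are independent across players and periods. We assume $0<\varepsilon\le1/(4\max_i|X_i|)$, so the intended action is realized with probability at least $3/4$. Realized actions are public and determine payoffs.

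A *strategy* assigns a mixed intended action to every finite history of realized actions. No bound on memory is imposed. For a profile $a=(a_1,a_2)$, let $U(a)\in[0,1]^2$ be the vector of normalized expected discounted payoffs. The profile is a *$\theta$-equilibrium* if neither player can gain more than $\theta$ by changing his strategy. Distances between payoff vectors are in the maximum norm.

We let $\rho\to1$, and allow $\varepsilon$ to vary with $\rho$ provided that it converges to some $\varepsilon_0\ge0$. The number of mistakes expected within the players' horizon is proportional to
$$\kappa=\varepsilon/(1-\rho).$$
Mistakes are *frequent* if $\kappa\to\infty$. This covers any fixed mistake probability, and also probabilities that vanish more slowly than $1-\rho$.

Let $\bar u(x)$ be the expected stage payoff when $x$ is intended and the mistake probability is $\varepsilon_0$. The feasible set is the polygon $V=\operatorname{conv}\bar u(X)$. We assume throughout the following condition, which holds for generic payoffs.

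**Assumption A** *In the game $\bar u$, neither player has an action that gives him his highest payoff against every action of his opponent.*

Equivalently, each player's maxmin payoff is below his highest payoff in $V$.

For utility weights $w\in\mathbb R^2_+$ with $w_1+w_2=1$, and a bargaining weight $\beta\in(0,1)$, define
$$D_\beta(y)=(1-\beta)w_1y_1-\beta w_2y_2=w_1y_1-\beta\,w\cdot y. \tag{1}$$
Let $\phi(\beta,v,w)$ be the value of the zero-sum stage game in which player 1 maximizes, and player 2 minimizes, $D_\beta(\bar u(x)-v)$.

**Definition 1** *A payoff $v\in V$ is a* Nash solution with weight $\beta$ *if, for some $w$, it maximizes $w\cdot z$ over $z\in V$ and $\phi(\beta,v,w)=0$.*

This is the usual description of the variable-threat solution by utility weights (Harsanyi 1963, Shapley 1969). If $d$ is the payoff from a pair of optimal strategies in the zero-sum game, then
$$(1-\beta)w_1(v_1-d_1)=\beta w_2(v_2-d_2).$$
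This is the first-order condition for $v$ to maximize $(z_1-d_1)^\beta(z_2-d_2)^{1-\beta}$ over feasible $z\ge d$. Neither player can move the threat point to his own side of this line. Nash's case is $\beta=1/2$.

**Lemma 1** *For each $\beta\in(0,1)$ there is exactly one Nash solution $N(\beta)$. Its utility weights are strictly positive, so it is Pareto efficient. The function $N$ is continuous, $N_1$ is nondecreasing, and $N_2$ is nonincreasing.*

All proofs are in the appendix.

## 4 Conservatism and Bargaining

Suppose that the players are following a profile $a$, their *convention*, when a *rival* profile $a'$ comes to their attention. Player $i$ attaches *credence* $q_i$ to his opponent's switching to the rival, and $1-q_i$ to his keeping the convention. Player 1's expected gain from switching is
$$\Delta_1=(1-q_1)\big[U_1(a_1',a_2)-U_1(a)\big]+q_1\big[U_1(a')-U_1(a_1,a_2')\big],$$
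and $\Delta_2$ is defined symmetrically. A player switches only if his gain exceeds a tolerance $\sigma>0$.

**Definition 2** *The rival $a'$* upsets *$a$ at $q=(q_1,q_2)$ if $\Delta_1>\sigma$ and $\Delta_2>\sigma$. The profile $a$ is* $(q,\sigma)$-stable *if no rival upsets it at $q$.*

The perturbed belief is of the kind used by Norman (2006), and the pairwise comparison is the one behind risk dominance (Harsanyi and Selten 1988). The definition also has an evolutionary reading, in which $q_i$ is the share of mutants in the population that $i$ faces. Stability then says that the incumbents hold their own, up to $\sigma$, in at least one population (cf. Cressman 1992).

### 4.1 Example: Prisoner's Dilemma

Delete $S$ from the game in the Introduction, and let $\varepsilon_0=0$. Defection is the best threat whatever the weights, so the threat point is $(1,1)$. Hence $N(\beta)=(2,2)$ for $1/3\le\beta\le2/3$, and $N(\beta)=(1+3\beta/2,\ 4-3\beta)$ for larger $\beta$. In this illustration we ignore terms that vanish as $\rho\to1$.

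Suppose first that the convention pays both players less than 2. A rival can imitate it, except that each player takes specified actions at a few widely scattered dates. Someone who knows the dates can see whether his opponent is doing the same, and both then cooperate. To the convention, these actions look like a few more mistakes among many. For suitably chosen dates they cost almost nothing, so any positive credences upset the convention if $\sigma$ is small.

Now suppose that the convention pays $(9/4,3/2)=N(5/6)$, which is efficient but unequal. Consider a rival with the same handshake, again followed by cooperation if it is answered. If it is not answered, player 1 carries on as before, whereas player 2 defects forever with probability $p$. Such defection costs player 2 at most $1/2$, and costs player 1 at least $5/4$. Therefore
$$\Delta_1\ge q_1(5p-1)/4,\qquad \Delta_2\ge\big(q_2-(1-q_2)p\big)/2.$$
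If $q_2>1/6$, both are positive for $p$ slightly above $1/5$. Player 1 accepts a smaller share in order to escape the threat, and player 2 is willing to risk having to carry it out. The critical credence, $1/6$, is exactly player 2's bargaining weight at the original division.

Finally, restore $S$, with $-1/2\le c<1$. Sabotage is now player 1's best threat, and
$$N(1/2)=\big((9+2c)/4,\ (3-2c)/2\big).$$
The row player does indeed do better when sabotage is cheap.

### 4.2 General Case

For $q_1,q_2>0$ with $q_1+q_2\le1$, write $\mathcal N(q)=\{N(\beta):q_1\le\beta\le1-q_2\}$.

**Theorem 1 (Static)** *Suppose that Assumption A holds and mistakes are frequent. Fix $q_1,q_2>0$ with $q_1+q_2\le1$, and fix $\theta>0$. For every sufficiently small $\sigma>0$, the following hold for all $\rho$ sufficiently close to one (given $\sigma$).*

*(i) Every $(q,\sigma)$-stable profile is a $\theta$-equilibrium whose payoff is within $\theta$ of $\mathcal N(q)$.*

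*(ii) For every $v\in\mathcal N(q)$ there is a profile whose continuation after every history is $(q,\sigma)$-stable, is a $\sigma$-equilibrium, and pays within $\theta$ of $v$.*

The intuition is that a hidden handshake separates three problems: how the rival players treat each other, and how each of them treats a conventional opponent. Among themselves they can obtain any feasible payoff. Against a conventional opponent, a player cares about his own payoff, but also about the harm that he does, since that harm is what induces the other side to switch. The credences weight these two concerns exactly as in the zero-sum game (1). A stable convention must therefore be efficient, and must defend its division in Nash's game of threats.

We now let conventions change during a single repeated game. The initial convention is arbitrary. Ordinarily both players follow the convention, and each period it is replaced by its continuation after the realized actions. In any period in which no *trial* is under way, one begins with probability $\nu$. It lasts $s$ periods and proceeds as follows.

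1. A rival $a'$ is drawn publicly, from a distribution that may depend on the past.
2. Each player privately draws a credence $q_i\in[0,1]$, independently of everything else.
3. Player $i$ follows $a_i'$ during the trial if $\Delta_i>\sigma$, and follows the convention otherwise.
4. A public test then asks whether both players followed the rival, and gives the correct verdict with conditional probability at least $1-\gamma$. If the verdict is yes, the continuation of $a'$ becomes the convention. If it is no, the players return to the continuation of the old convention.

The test can be carried out within the game. In the last $n$ periods of the trial, let each player intend one designated action if he followed the rival and another if he did not. Majority counts then give $\gamma\le2e^{-n/8}$. The proof makes no use of what is played during a trial.

The next definition adapts Foster and Young's flexibility and Norman's conservatism.

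**Definition 3** *Revision is* flexible *if every profile $a'$ of finite automata with rational mixing probabilities is drawn with probability at least some $f(a')>0$, whatever the past. It is* conservative *with parameter $\Lambda\in(0,1)$ if*
$$\Pr(q_i\ge x)=\Lambda^{c_i(x)}\qquad\text{for }x\in[0,1],$$
*where $c_i$ is continuous and strictly increasing, with $c_i(0)=0$.*

Let $\beta^*\in(0,1)$ be the unique solution of
$$c_1(\beta^*)=c_2(1-\beta^*).$$
Say that a profile is *$(\theta,k)$-forgiving at $v$* if, after every history of at most $k$ periods (including the empty one), its continuation is a $\theta$-equilibrium paying within $\theta$ of $v$.

**Theorem 2 (Dynamic)** *Suppose that Assumption A holds and mistakes are frequent. Fix $c_1$, $c_2$ and $\theta>0$. For every sufficiently small $\sigma>0$, and all $\rho$ sufficiently close to one (given $\sigma$), the following is true. Let revision be flexible and conservative, and let $k$ be any positive integer. If $\Lambda$ is sufficiently small, $\gamma$ is sufficiently small (given $\Lambda$), $s$ is sufficiently large, and $\nu>0$ is sufficiently small (given $s$), then almost surely:*

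*(i) in a set of periods of lower density at least $1-\theta$, the players are following a convention that is $(\theta,k)$-forgiving at $N(\beta^*)$;*

*(ii) every limit point of their realized time-average payoff is within $\theta$ of $N(\beta^*)$.*

Equally conservative players thus learn $N(1/2)$. If $c_i(x)=m_ix$, then $\beta^*=m_2/(m_1+m_2)$. The bolder player has the greater weight, because he is the more likely to gamble on a threat. Note also that $k$ is chosen after $\rho$. The mistakes forgiven may therefore extend over many times the players' horizon.

Our last result shows why mistakes must be frequent.

**Theorem 3 (Rare mistakes)** *Suppose that Assumption A holds and $\kappa$ remains bounded as $\rho\to1$. Suppose that $V$ has nonempty interior, and that $\mathcal N(q)$ has more than one point. Then there is $\theta>0$ such that, for every $\sigma>0$ and all $\rho$ sufficiently close to one, some $(q,\sigma)$-stable $\sigma$-equilibrium pays each player at least $\theta$ less than some point of $V$.*

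This applies to the Prisoner's Dilemma of Section 4.1 whenever $q_1=q_2<1/3$. The profile constructed begins with a wasteful phase. Any attempt at a handshake is conspicuous there, and is punished by an efficient but less favorable division.

## 5 Conclusion

For two patient players who make frequent mistakes, one question settles both efficiency and division: how much doubt can a convention withstand? Under Assumption A, an inefficient convention withstands essentially none. An efficient one withstands at most the bargaining weights that would justify it in Nash's game of threats. Conservative learning of the kind modeled here finds the convention that is hardest to upset, and supports it with strategies that forgive.

The results have limits. As in Foster and Young (2003) and Norman (2006), equilibrium is approximate, and here the tolerance is fixed before the players become patient. Theorem 2 concerns the very long run. Its process also differs from theirs: the players hear the same rival, compare two strategies instead of optimizing over all of them, and discard a rival unless both have acted on it. We make no claim about their process, or about games with more than two players.

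## Appendix

Throughout, $o(1)$ denotes a quantity that vanishes as $\rho\to1$, uniformly over strategies and histories. The expected stage payoff from intending $x$ is $\bar u(x)+o(1)$, so every $U(a)$ is within $o(1)$ of $V$. Conversely, by cycling through pure profiles, every point of $V$ is a limit of repeated-game payoffs.

Given $a$ and $a'$, put
$$y=U(a_1',a_2)-U(a),\qquad y'=U(a_1,a_2')-U(a),\qquad z=U(a')-U(a).$$
Then
$$\Delta_1=(1-q_1)y_1+q_1(z_1-y_1'),\qquad \Delta_2=(1-q_2)y_2'+q_2(z_2-y_2). \tag{2}$$
For weights $w$ and positive credences, define $g_i(y)=w_iy_i/q_i-w\cdot y$. Thus $g_1=D_{q_1}/q_1$ and $g_2=-D_{1-q_2}/q_2$. Rearranging (2) gives
$$\frac{w_1}{q_1}\Delta_1+\frac{w_2}{q_2}\Delta_2=w\cdot z+g_1(y)+g_2(y'). \tag{3}$$

**Proof of Lemma 1.** Let $F$ be the set of pairs $(v,w)$ such that $v$ maximizes $w\cdot z$ over $V$. It is compact. It is also connected, since its fibers over the segment of weights are nonempty and convex. The function $\phi$ is continuous. By Assumption A, $\phi<0$ on $F$ when $w=(1,0)$, and $\phi>0$ on $F$ when $w=(0,1)$. Hence $\phi(\beta,\cdot,\cdot)$ has a zero in $F$, and every zero has strictly positive weights.

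Let $(v,w)$ and $(v',w')$ be zeros for $\beta\le\beta'$, and suppose that $v_1>v_1'$. Since both pairs lie in $F$, we have $v_2<v_2'$ and $w_1/w_2\ge w_1'/w_2'$. Therefore
$$R:=\frac{(1-\beta)w_1}{\beta w_2}\ \ge\ R':=\frac{(1-\beta')w_1'}{\beta'w_2'}.$$
Let $d\in V$ be the payoff when player 1 uses an optimal strategy of the first zero-sum game and player 2 uses one of the second. Then
$$v_2-d_2\ge R(v_1-d_1),\qquad v_2'-d_2\le R'(v_1'-d_1).$$
If $v_1'<d_1$, the second inequality shows that $d$ strictly dominates $v'$, which is impossible. So $v_1'\ge d_1$, and
$$v_2-d_2\ge R(v_1-d_1)>R'(v_1'-d_1)\ge v_2'-d_2.$$
This contradicts $v_2<v_2'$. Hence $v_1\le v_1'$, and $v_2\ge v_2'$ by efficiency. Taking $\beta=\beta'$ gives uniqueness. Continuity follows from uniqueness, the compactness of $F$ and the continuity of $\phi$. ∎

**Lemma 2 (Hidden handshake)** *Suppose that mistakes are frequent. For any profiles $a$, $b$ and $c$ there is a profile $a'$ such that*
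$$U(a_1',a_2)=U(b_1,a_2)+o(1),\qquad U(a_1,a_2')=U(a_1,b_2)+o(1),\qquad U(a')=U(c)+o(1).$$

**Proof.**

**Step 1.** We first bound the influence of a typical date. Fix any profile, a player $i$, an action $\xi\in X_i$, a set of $T$ dates, and a function $h$ of the infinite realized play with values in $[0,1]$. Let $I_t$ be the change in $\mathrm Eh$ when $i$'s strategy is altered so that he intends $\xi$ at date $t$, and is otherwise unchanged.

Let $p_\xi$ be the distribution of his realized action when he intends $\xi$. Let $p^t$ be its conditional distribution at date $t$ under the original strategy, and let $x_i^t$ be its realization. The altered law of play has density $L_t=p_\xi(x_i^t)/p^t(x_i^t)$ with respect to the original law. Hence $I_t=\mathrm E[h(L_t-1)]$.

Given the history before $t$, the variable $L_t$ has mean one. Its second moment is at most $1/\varepsilon$, because $p^t\ge\varepsilon$. The variables $L_t-1$ are therefore orthogonal, with squared norms at most $1/\varepsilon$. Bessel's inequality gives $\sum_tI_t^2\le1/\varepsilon$, and so
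$$\frac1T\sum_t|I_t|\le(\varepsilon T)^{-1/2}. \tag{4}$$

**Step 2.** Divide the first $2\ell T$ periods into $2\ell$ windows of length $T$, belonging alternately to players 1 and 2. A *key* specifies, for each window, one date in it and one action of its owner.

Given a key, let $\tilde b_i$ follow $b_i$, except that it intends the specified action at the specified date in each of $i$'s windows. Let $a_i'$ follow $\tilde b_i$ for $2\ell T$ periods. Player $i$ then *accepts* if his opponent's realized action matched the key in at least $5\ell/8$ of the opponent's windows. If he accepts, he starts $c_i$ as though the game were beginning. Otherwise he continues with $\tilde b_i$.

Under $a'$, the matches are independent and each has probability at least $3/4$. By Hoeffding's inequality, both players accept with probability at least $1-2e^{-\ell/32}$. So, for every key,
$$\|U(a')-U(c)\|\le2e^{-\ell/32}+2\ell T(1-\rho).$$

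**Step 3.** Now draw all the dates and actions in the key independently and uniformly. Pass from $b_1$ to $\tilde b_1$ by inserting the $\ell$ specified actions one at a time. Apply (4) at each insertion, conditioning on the earlier insertions and on the action inserted. For $j=1,2$, this gives
$$\mathrm E_{\rm key}\big|U_j(\tilde b_1,a_2)-U_j(b_1,a_2)\big|\le\ell(\varepsilon T)^{-1/2}.$$

Play under $(\tilde b_1,a_2)$ is independent of the part of the key in player 2's windows. Player 2's matches are therefore independent, each with probability $1/|X_2|\le1/2$. Averaged over keys, player 1 thus accepts with probability at most $e^{-\ell/32}$. Unless he accepts, $a_1'$ and $\tilde b_1$ act identically. The same bounds hold with the players' roles exchanged.

The sum of the three errors in the statement consequently has expectation
$$O\big(e^{-\ell/32}+\ell(\varepsilon T)^{-1/2}+\ell T(1-\rho)\big),$$
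with an absolute implied constant. Some key does at least as well as the average. Taking $T=\lceil\kappa^{2/3}/\varepsilon\rceil$ and $\ell=\lceil32\log\kappa\rceil$ makes the bound $O(\kappa^{-1/3}\log\kappa)$. ∎

**Lemma 3 (Forgiving enforcement)** *Let $v=N(\beta)$, with weights $w$, and let $\eta>0$. There is a profile of finite automata with rational mixing probabilities such that, for $\rho$ near one, each of its continuations $a$ satisfies*
$$\|U(a)-v\|\le\eta,\qquad D_\beta\big(U(b_1,a_2)-v\big)\le\eta,\qquad D_\beta\big(U(a_1,b_2)-v\big)\ge-\eta \tag{5}$$
*for all $b_1,b_2$. Given $\sigma>0$, if $\eta$ is small enough, each continuation is also a $\sigma$-equilibrium, and is $(q,\sigma)$-stable whenever $0\le q_1\le\beta$ and $0\le q_2\le1-\beta$.*

**Proof.** Put $\zeta=\eta/6$. Choose a finite cycle of pure profiles whose average $\bar u$-payoff is within $\zeta$ of $v$. Choose rational mixed actions that are $\zeta$-optimal in the zero-sum game $D_\beta(\bar u-v)$, and call them the threats.

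Divide time into blocks of $K$ periods, where $K$ is a large multiple of the cycle length. Within a block, let $S_t$ be the running sum of $D_\beta(u(x)-v)$ over the realized profiles $x$. Its increments are at most one in absolute value. The players intend the cycle until $|S_t|$ first exceeds $3\zeta K$, and then intend their threats for the rest of the block. Each block starts afresh.

While both follow the cycle, $S_t$ is a deterministic term plus a martingale of variance at most $K$. For $K$ large and $\rho$ near one, the deterministic term is at most $2\zeta K$ in absolute value. By Kolmogorov's inequality, the threats are triggered with probability at most $1/(\zeta^2K)\le\zeta$. So the expected average payoff in a block is within $3\zeta$ of $v$.

Now let player 1 do anything. The sum is at most $3\zeta K+1$ when the threats are triggered, or when the block ends without a trigger. After a trigger, its conditional expected increments are at most $\zeta+o(1)$. Thus $\mathrm ES_K\le5\zeta K$. Symmetrically, $\mathrm ES_K\ge-5\zeta K$ whatever player 2 does.

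These bounds hold conditionally on any history at the start of a block. Discounting within blocks, and an incomplete first block, contribute only $O(K(1-\rho))$. This proves (5).

For any rival, (5) gives $D_\beta(y)\le2\eta$ and $D_\beta(y')\ge-2\eta$. For $\rho$ near one, it also shows that $w\cdot y$, $w\cdot y'$ and $w\cdot z$ are at most $2\eta$. By (1),
$$w_1y_1=D_\beta(y)+\beta\,w\cdot y\le4\eta,\qquad w_2y_2'=-D_\beta(y')+(1-\beta)\,w\cdot y'\le4\eta.$$
So $a$ is a $\sigma$-equilibrium when $\eta$ is small. At $q=(\beta,1-\beta)$, the right side of (3) is at most $2\eta+2\eta/\beta+2\eta/(1-\beta)$. Hence $a$ is stable at this $q$ when $\eta$ is small.

Finally, $\Delta_i$ is affine in $q_i$, and is at most $\sigma$ at $q_i=0$. If it exceeds $\sigma$ at some credence, it does so at every larger one. Stability at $(\beta,1-\beta)$ therefore implies stability at all smaller credences. ∎

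**Proof of Theorem 1.** For (ii), choose finitely many weights in $[q_1,1-q_2]$ whose solutions come within $\theta/2$ of every point of $\mathcal N(q)$. Apply Lemma 3 to each, with $\eta\le\theta/2$.

For (i), consider any sequences $\rho^n\to1$ and $\sigma^n\to0$, and any $(q,\sigma^n)$-stable profiles $a^n$. It suffices to show that, along a subsequence, the payoffs converge to a point of $\mathcal N(q)$ and the gains from unilateral deviation vanish.

Define
$$P_1^n=\{U(b_1,a_2^n)-U(a^n):b_1\},\qquad P_2^n=\{U(a_1^n,b_2)-U(a^n):b_2\}.$$
These sets are compact and contain $0$. They are convex by Kuhn's theorem. Pass to a subsequence along which $U(a^n)\to v\in V$, and $P_i^n\to P_i$ in the Hausdorff metric.

Take any $y\in P_1$, $y'\in P_2$ and $z\in V-v$. By Lemma 2, there are rivals to $a^n$ whose gains converge to the vector given by (2). By stability, that vector is not strictly positive in both coordinates. As $(y,y',z)$ varies, the vectors $(\Delta_1/q_1,\Delta_2/q_2)$ so obtained form a convex set disjoint from the open positive quadrant. The separation theorem and (3) then give weights $w$ such that
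$$w\cdot z+g_1(y)+g_2(y')\le0\qquad\text{for all }y\in P_1,\ y'\in P_2,\ z\in V-v.$$
Each of the three sets contains $0$. Consequently
$$v\text{ maximizes }w\cdot(\cdot)\text{ on }V,\qquad g_1\le0\text{ on }P_1,\qquad g_2\le0\text{ on }P_2. \tag{6}$$

Player 1 can intend, in every period, an optimal mixed action of the zero-sum game $D_{q_1}(\bar u-v)$. So some $y\in P_1$ has $D_{q_1}(y)\ge\phi(q_1,v,w)$, and (6) gives $\phi(q_1,v,w)\le0$. The same argument for player 2 gives $\phi(1-q_2,v,w)\ge0$. By continuity, $\phi(\beta,v,w)=0$ for some $\beta\in[q_1,1-q_2]$. Lemma 1 now shows that $v=N(\beta)$ and that $w$ is strictly positive.

Finally, if $y\in P_i$, then $v+y\in V$. By (6), $w_iy_i/q_i\le w\cdot y\le0$. Hence the gains from unilateral deviation vanish. ∎

**Proof of Theorem 2.** Put $\theta'=\theta/4$ and $r^*=c_1(\beta^*)=c_2(1-\beta^*)$. Call a profile *good* if it is a $\theta'$-equilibrium paying within $\theta'$ of $N(\beta^*)$, and *bad* otherwise.

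**Step 1: Bad conventions can be upset cheaply.** Choose $\iota\in(0,\min\{\beta^*,1-\beta^*\})$ such that $N(\beta^*\pm\iota)$ are within $\theta'/2$ of $N(\beta^*)$. For $\iota'\in(0,\iota)$, let
$$q^1=(\beta^*-\iota,\ \iota'),\qquad q^2=(\iota',\ 1-\beta^*-\iota).$$
Take $\iota'$ small enough that
$$r:=\max_{j=1,2}\big[c_1(q_1^j)+c_2(q_2^j)\big]<r^*.$$

Apply Theorem 1(i) at $q^1$ and at $q^2$, with accuracy $\theta'/2$ and tolerance $3\sigma$. A profile stable at both is a $\theta'$-equilibrium. Its payoff is within $\theta'/2$ of some $N(\beta)$ with $\beta\ge\beta^*-\iota$, and also within $\theta'/2$ of some $N(\beta)$ with $\beta\le\beta^*+\iota$. By the monotonicity in Lemma 1, it is good. So, for small $\sigma$ and $\rho$ near one, every bad profile has a rival with $\Delta_1,\Delta_2>3\sigma$ at $q^1$ or at $q^2$.

**Step 2: Secure conventions.** Take $\sigma\le\theta'$, and let $a^*$ be the profile of Lemma 3 for $\beta^*$, with $\eta\le\theta'$. Call its continuations *secure*. They are good, and their own continuations are secure. A secure convention can be upset only if $q_1>\beta^*$ or $q_2>1-\beta^*$. A trial that starts from a secure convention therefore ends at an insecure one with probability at most
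$$2\Lambda^{r^*}+\gamma. \tag{7}$$

**Step 3: Reaching security.** Fix $\rho$, and choose $T$ with $\rho^T\le\sigma/4$. Let $\mathcal R$ be the finite set of profiles that use probabilities from a fine rational grid for $T$ periods and then start $a^*$. Choose the grid so that any rival can be replaced by a member of $\mathcal R$ while changing each of $U(a')$, $U(a_1',a_2)$ and $U(a_1,a_2')$ by at most $\sigma/2$, whatever $a$ is. Each $\Delta_i$ then changes by at most $\sigma$.

Moreover, $\Delta_i$ is Lipschitz in $q_i$ with constant 2. So, by Step 1, for every bad convention there are $j\in\{1,2\}$ and a member of $\mathcal R$ that upsets it whenever $q_i\in[q_i^j,\ q_i^j+\sigma/2)$ for both $i$. For small $\Lambda$, such credences have probability at least $\Lambda^r/4$.

Let $f_*=\min_{a'\in\mathcal R}f(a')>0$, and take $s\ge T$ and $\gamma\le1/2$. After $s$ periods, every continuation of a member of $\mathcal R$ is secure. A trial that starts from a bad convention therefore ends at a secure one with probability at least
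$$f_*\Lambda^r/8. \tag{8}$$

**Step 4: Counting.** Call a period *open* if no earlier trial is still under way at its start. In each open period a trial begins with probability $\nu$, whatever the convention.

Along any path, the number of passages from insecure to secure conventions exceeds the number of reverse passages by at most one. Index time by open periods, and apply the strong law for bounded martingale differences to both counts. By (7) and (8), the set $B_0$ of open periods with a bad convention almost surely has upper density at most
$$\delta:=\frac{8\,(2\Lambda^{r^*}+\gamma)}{f_*\Lambda^r}.$$
If $\gamma\le\Lambda^{r^*}$, this tends to zero with $\Lambda$.

For $1\le j\le k$, let $B_j$ be the set of open periods whose convention has a bad continuation after some $j$-period history. Take $\nu\le1/2$. From any $t\in B_j$, there is conditional probability at least $(\varepsilon^2/2)^j$ that no trial begins for $j$ periods and that this history is realized. In that event $t+j\in B_0$. The strong law, applied to each residue class of dates modulo $j$, bounds the upper density of $B_j$ by $(2/\varepsilon^2)^j\delta$.

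Periods belonging to trials have upper density at most $\nu s$. Outside those periods and $B_0\cup\dots\cup B_k$, the players are following a $(\theta',k)$-forgiving convention. Taking $\Lambda$ and $\nu$ small makes the upper density of all the exceptional periods at most $\theta'$. This proves (i).

**Step 5: Average payoffs.** Let $a^t$ be the convention at the start of period $t$; during a trial, take it to be the continuation of the old convention. Let $x^t$ be the realized profile, and put
$$M_t=(1-\rho)u(x^t)+\rho\,U(a^{t+1})-U(a^t).$$
Then $\|M_t\|\le1$, and $M_t$ has conditional mean zero in every period outside a trial. Also, $\sum_{t\le n}M_t$ differs by a bounded amount from $(1-\rho)\sum_{t\le n}[u(x^t)-U(a^t)]$. Hence, almost surely,
$$\limsup_{n\to\infty}\Big\|\frac1n\sum_{t\le n}\big[u(x^t)-U(a^t)\big]\Big\|\le\frac{\nu s}{1-\rho}.$$
By Step 4, every limit point of the average of $U(a^t)$ is within $2\theta'$ of $N(\beta^*)$. Taking $\nu s\le\theta'(1-\rho)$ proves (ii). ∎

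**Proof of Theorem 3.** Since $\kappa$ is bounded, $\varepsilon_0=0$ and $\bar u=u$. The set $\mathcal N(q)$ is a connected subset of the boundary of $V$, with more than one point. It therefore contains three points $v^-,v^0,v^+$ in the relative interior of a single edge, listed in increasing order of player 1's payoff. They share the same weights $w$, normal to that edge. Hence
$$m:=\tfrac12\min\{-g_1(v^--v^0),\ -g_2(v^+-v^0)\}>0.$$
Below, $0<\eta\le L$ are small, $\rho$ is near one, and $C$ denotes constants independent of $L$, $\eta$ and $\rho$.

Let $a^-,a^0,a^+$ be the profiles of Lemma 3 for these three points, with accuracy $\eta$. Their bargaining weights lie in $[q_1,1-q_2]$. By (1) and (5), if player $i$ deviates unilaterally from the profile for $v^*\in\{v^-,v^0,v^+\}$, the resulting payoff $v'$ satisfies
$$g_i(v'-v^*)\le C\eta. \tag{9}$$

Because $V$ has nonempty interior, some pure profile $x^0$ has $w\cdot u(x^0)<w\cdot v^0$. Let $T=\lfloor L/(1-\rho)\rfloor$. The profile $a$ has an opening phase in which both players intend $x^0$. The phase ends after $T$ periods, or as soon as another profile is realized. Play then starts $a^-$ if only player 1's action differed from $x^0$, starts $a^+$ if only player 2's did, and starts $a^0$ otherwise.

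Under $a$, a mistake occurs in the opening phase with probability at most $C\varepsilon T\le CL$. So at every date in the phase, the continuation payoff is within $CL$ of $v^0$. With probability at least $1/2$, the profile $x^0$ is realized for all $T$ periods. Therefore
$$\lambda:=w\cdot(v^0-U(a))\ge L/C.$$
The point $U(a)+(\lambda,\lambda)$ lies on the line through the edge and within $CL$ of $v^0$. It is thus feasible for small $L$, which gives the required inefficiency.

Consider any rival $a'$. Let $\pi_i$ be the probability that $a_i'$, when facing the opponent's part of $a$, intends an action other than $x_i^0$ during the opening phase. Couple the plays so that they share the same mistakes. Play under $(a_1',a_2)$ agrees with play under $a$ until player 1 forms such an intention or the phase ends.

In the first case, $a^-$ starts next with probability $1-o(1)$. By (9), the value of $g_1$ at the continuation payoff then falls, relative to $a$, by at least $2m-CL\ge m$. The discount weight of that date is at least $1/2$. In the second case, (9) shows that this value rises by at most $C\eta$. The same holds for player 2, so
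$$g_1(y)\le-m\pi_1/2+C\eta,\qquad g_2(y')\le-m\pi_2/2+C\eta.$$

Under $a'$, someone intends to depart from $x^0$ during the phase with probability at most $\pi_1+\pi_2$. At such a date, the weighted continuation payoff under $a$ is within $CL$ of the feasible maximum. Once the phase is over, it is within $\eta$ of that maximum. Hence
$$w\cdot z\le CL(\pi_1+\pi_2)+C\eta.$$

Fix $L$ so small that $CL\le m/2$. The right side of (3) is then at most $C\eta$, so $a$ is $(q,\sigma)$-stable once $\eta$ is small. Applying the last display to the rival $(a_1',a_2)$ also gives
$$w_1y_1/q_1=g_1(y)+w\cdot y\le C\eta,$$
and likewise for player 2. So $a$ is a $\sigma$-equilibrium once $\eta$ is small. Since $L$ does not depend on $\sigma$, we may take $\theta=L/C$. ∎

## References

Abreu, D., and D. Pearce (2007): "Bargaining, Reputation, and Equilibrium Selection in Repeated Games with Contracts," *Econometrica*, 75, 653–710.

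Al-Najjar, N. I., and R. Smorodinsky (2000): "Pivotal Players and the Characterization of Influence," *Journal of Economic Theory*, 92, 318–342.

Bash, B. A., D. Goeckel, and D. Towsley (2013): "Limits of Reliable Communication with Low Probability of Detection on AWGN Channels," *IEEE Journal on Selected Areas in Communications*, 31, 1921–1930.

Bendor, J., and P. Swistak (1997): "The Evolutionary Stability of Cooperation," *American Political Science Review*, 91, 290–307.

Binmore, K. G., and L. Samuelson (1992): "Evolutionary Stability in Repeated Games Played by Finite Automata," *Journal of Economic Theory*, 57, 278–305.

Cressman, R. (1992): *The Stability Concept of Evolutionary Game Theory*. Springer, Berlin.

Dal Bó, P., and E. R. Pujals (2012): "The Evolutionary Robustness of Forgiveness and Cooperation," arXiv:1205.0958.

Ellison, G. (2000): "Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution," *Review of Economic Studies*, 67, 17–45.

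Foster, D. P., and H. P. Young (2003): "Learning, Hypothesis Testing, and Nash Equilibrium," *Games and Economic Behavior*, 45, 73–96.

Fudenberg, D., D. K. Levine, and W. Pesendorfer (1998): "When Are Nonanonymous Players Negligible?" *Journal of Economic Theory*, 79, 46–71.

Fudenberg, D., and E. Maskin (1986): "The Folk Theorem in Repeated Games with Discounting or with Incomplete Information," *Econometrica*, 54, 533–554.

——— (1990): "Evolution and Cooperation in Noisy Repeated Games," *American Economic Review Papers and Proceedings*, 80, 274–279.

Harsanyi, J. C. (1963): "A Simplified Bargaining Model for the $n$-Person Cooperative Game," *International Economic Review*, 4, 194–220.

Harsanyi, J. C., and R. Selten (1988): *A General Theory of Equilibrium Selection in Games*. MIT Press, Cambridge, Massachusetts.

Jindani, S. (2022): "Learning Efficient Equilibria in Repeated Games," *Journal of Economic Theory*, 205, 105551.

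Levine, D. K., and W. Pesendorfer (2007): "The Evolution of Cooperation through Imitation," *Games and Economic Behavior*, 58, 293–315.

Maskin, E. (2009): "Evolution, Cooperation, and Repeated Games," in *Games, Groups, and the Global Good*, ed. by S. A. Levin, pp. 79–84. Springer, Berlin.

Murase, Y., and S. K. Baek (2020): "Five Rules for Friendly Rivalry in Direct Reciprocity," *Scientific Reports*, 10, 16904.

Nash, J. F. (1953): "Two-Person Cooperative Games," *Econometrica*, 21, 128–140.

Norman, T. W. L. (2006): "Learning to Forgive," Discussion Paper 296, Department of Economics, University of Oxford.

——— (2018): "Inefficient Stage Nash Is Not Stable," *Journal of Economic Theory*, 178, 275–293.

Radner, R. (1985): "Repeated Principal-Agent Games with Discounting," *Econometrica*, 53, 1173–1198.

Robson, A. J. (1990): "Efficiency in Evolutionary Games: Darwin, Nash and the Secret Handshake," *Journal of Theoretical Biology*, 144, 379–396.

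Shapley, L. S. (1969): "Utility Comparison and the Theory of Games," in *La Décision*, pp. 251–263. Éditions du CNRS, Paris.

Wang, H., and M. Wu (2026): "How Learning Selects Equilibria and When It Leads to Collusion," arXiv:2610.36306.

Young, H. P. (1993): "An Evolutionary Model of Bargaining," *Journal of Economic Theory*, 59, 145–168.
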